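# Sharp rates for approximating Korobov functions by norm-constrained deep convolutional neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how well one-channel deep convolutional neural networks of depth $J$ approximate Korobov functions of order 2 when the product of the norms of the layers is at most $K$. The dimension and the filter length are fixed, the biases are unconstrained, and $J^{C_0}\le K\le e^J$ for a constant $C_0$. For $\ell^1$ filter norms the optimal rate, up to powers of $\log J$, is $(J\log K)^{-1}$ if only the output layer depends on the target, and $(J\log K)^{-3}$ if all layers do. Hence the uniform rate $J^{-2}$, which Mao and Zhou attain up to logarithms with target-independent hidden layers, forces nearly exponential norms in their setting. For spectral norms the same rates hold with three taps, but with four or more taps they improve to $J^{-2}$ and $J^{-4}(\log K)^{-2}$. In $L^p$ with $1<p<\infty$ we also find the exact powers of $\log J$.

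**Keywords** Deep convolutional neural networks · Korobov spaces · Norm constraints · Lower bounds

**Mathematics Subject Classification (2010)** 68T07 · 41A25 · 41A46

## 1 Introduction

Deep convolutional neural networks (DCNNs) with one channel and short filters are universal approximators [19]. Mao and Zhou [14] showed that they also exploit mixed smoothness: at depth $J$ they approximate the unit ball of the Korobov space $X^{2,p}([0,1]^d)$ in $L^p$ at the rate $J^{-2+1/p}$, up to logarithms. The hidden layers of their network are the same for every target function, and only the output coefficients vary.

Such constructions factor long filters into short ones and give no polynomial bound for the product of the norms of the factors. This product is the usual bound for the Lipschitz constant of a network, and it enters norm-based generalization estimates [1, 17]. Its growth has been identified as an obstacle in the learning theory of one-channel networks [20].

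In this paper we find the exact trade-off between depth, norm and accuracy on Korobov spaces. It shows when large norms are unavoidable, and how far the rate of [14] can be improved within a given norm budget.

Let $\sigma(t)=\max\{t,0\}$ act on each component. We identify a vector in $\mathbb R^D$ with a sequence supported in $\{1,\dots,D\}$, and a sequence $w$ with $w(z)=\sum_k w_kz^k$. Convolution then corresponds to multiplication. A **filter** is a real sequence supported in $\{0,\dots,s\}$, so it has $s+1$ taps. We always assume $s\ge2$.

**Definition 1** A **DCNN** of depth $J$ has filters $\mathbf w=\{w^{(j)}\}_{j=1}^J$, biases $\mathbf b=\{b^{(j)}\in\mathbb R^{d+js}\}_{j=1}^J$ and an output vector $c\in\mathbb R^{d+Js}$. Its layers and its output are
$$h^{(0)}(x)=x,\qquad h^{(j)}(x)=\sigma\big(w^{(j)}*h^{(j-1)}(x)-b^{(j)}\big),\qquad F(x)=c\cdot h^{(J)}(x).$$
Its **norm product** is $\|c\|_2\prod_{j}\|w^{(j)}\|$, where $\|\cdot\|$ is either
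$$\|w\|_1=\sum_k|w_k|\qquad\text{or}\qquad\|w\|_{\rm sp}=\max_{|z|=1}|w(z)|.$$

These are the norms of convolution by $w$ on $\ell^\infty(\mathbb Z)$ and on $\ell^2(\mathbb Z)$, and $\|w\|_{\rm sp}\le\|w\|_1$.

**Definition 2** For $1\le p\le\infty$, a function $f$ lies in the **Korobov space** $X^{2,p}([0,1]^d)$ if it is zero on the boundary and $D^kf\in L^p$ whenever $\|k\|_\infty\le2$. We write $\mathcal B_p$ for the unit ball of the norm $\|D^{(2,\dots,2)}f\|_p+\|f\|_p$, and put
$$E^{\rm fix}_p(J,K)=\inf_{\mathbf w,\mathbf b}\ \sup_{f\in\mathcal B_p}\ \inf_c\|f-F\|_p,\qquad E_p(J,K)=\sup_{f\in\mathcal B_p}\ \inf_{\mathbf w,\mathbf b,c}\|f-F\|_p .$$
In both quantities the DCNN has depth at most $J$ and norm product at most $K$.

Thus $E_p^{\rm fix}$ describes target-independent hidden layers, as constructed in [14]. The constants in $\lesssim$, $\asymp$ and $\mathcal O(\cdot)$ depend only on $d,s,p$.

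## 2 Main results

There are two cases.

- **Case (D), diffusive:** the norm is $\|\cdot\|_1$ and $s\ge2$, or the norm is $\|\cdot\|_{\rm sp}$ and $s=2$.
- **Case (B), ballistic:** the norm is $\|\cdot\|_{\rm sp}$ and $s\ge3$.

In the next two theorems, $C_0$ and $J_0$ are constants depending only on $d,s,p$. The upper bounds are proved in Section 5 and the lower bounds in Section 6.

**Theorem 1** *Let $d\in\mathbb N$, $J\ge J_0$ and $J^{C_0}\le K\le e^J$. For $1<p<\infty$,*
$$E^{\rm fix}_p(J,K)\asymp(\log J)^{2(d-1)}\cdot\begin{cases}(J\log K)^{-1}&\text{in case (D)},\\ J^{-2}&\text{in case (B)}.\end{cases}$$
*For $p\in\{1,\infty\}$, the lower bound holds with the exponent $2(d-1)$ replaced by $0$, and the upper bound holds with it replaced by $3(d-1)$.*

**Theorem 2** *Let $d\in\mathbb N$, $J\ge J_0$ and $J^{C_0}\le K\le e^J$. Put $\gamma=1/2$ if $p=\infty$ and $d\ge2$, and $\gamma=0$ otherwise. For $1<p\le\infty$,*
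$$E_p(J,K)\asymp(\log J)^{2(d-1)+\gamma}\cdot\begin{cases}(J\log K)^{-3}&\text{in case (D)},\\ J^{-4}(\log K)^{-2}&\text{in case (B)}.\end{cases}$$
*For $p=1$, the lower bound holds as stated, and the upper bound holds with an extra factor $(\log J)^{(d-1)/2}$.*

Omitting powers of $\log J$, the extreme budgets give the following rates.

| | Fixed hidden layers | Adapted hidden layers |
|---|---|---|
| $K=J^{C_0}$, case (D) | $J^{-1}$ | $J^{-3}$ |
| $K=J^{C_0}$, case (B) | $J^{-2}$ | $J^{-4}$ |
| $K=e^J$, both cases | $J^{-2}$ | $J^{-6}$ |

**Corollary 1** *In case (D), let $1\le p\le\infty$, $1<\alpha\le2$ and $\beta\ge0$. If $J$ is large enough and $E_p^{\rm fix}(J,K)\le J^{-\alpha}(\log J)^\beta$, then $\log K\gtrsim J^{\alpha-1}(\log J)^{-\beta}$.*

*Proof* We may assume $K\le e^J$. Theorem 1 gives the inequality for $K'=\max\{K,J^{C_0}\}$. For large $J$ it forces $K'>J^{C_0}$, so $K'=K$. □

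The networks of [14] satisfy the hypothesis with $\alpha=2-1/p$ when $p>1$. For $p=\infty$, they and all other target-independent hidden layers of the same accuracy therefore need an $\ell^1$ norm product of at least $\exp\big(J/(\log J)^{\mathcal O(1)}\big)$.

The depth bound of [14] contains a factor $d^2$. In case (D), if the norm product is polynomial in $d$, a depth of order $d^2/\log d$ is necessary for every normalized target.

**Proposition 1** *In case (D), let $d\ge2$ and $f\in X^{2,\infty}([0,1]^d)$ with $\|f\|_\infty=1$. If a DCNN of depth $J$ and norm product at most $K$ satisfies $\|f-F\|_\infty\le1/8$, then $J\log(8K)\ge(d-1)^2/(2s^2)$.*

The following filter is responsible for case (B).

**Example 1** Let $W(z)=(3+z+3z^2-z^3)/6$. Then $W(\pm1)=1$ and
$$|W(e^{i\omega})|^2=1-\Big(\frac89-\frac23\cos\omega\Big)\sin^2\omega .$$
So $\|W\|_{\rm sp}=1$, and the maximum is attained only at $z=\pm1$. The function $zW'(z)/W(z)$ equals $2/3$ at $z=1$ and $4/3$ at $z=-1$. Repeated convolution with $W$ therefore carries signals at two different speeds without increasing the spectral norm product. By Lemma 8, this is impossible in case (D).

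## 3 Comparisons and discussion

Li and Zhang [11] extended [14] to Korobov spaces of higher order $r$, with the rate $J^{-r}$ up to logarithms. Yang and Fan [16] obtained $J^{-2r}$ up to logarithms, hence $J^{-4}$ for $r=2$, for downsampled CNNs. These results impose no norm constraint. Norm-constrained CNNs with several channels are studied in [17].

Zhou and Shi [20] pointed out that sharp entropy estimates for one channel call for polynomial control of $\prod_j\|w^{(j)}\|_1$, while the known estimates are exponential. Corollary 1 shows that no better construction provides such control at the rate of [14] if $p>1$ and the hidden layers are fixed. Theorem 2 shows that adapted hidden layers provide it at a faster rate.

Both theorems are governed by an effective width. For $\lambda\asymp\log K$ it is
$$m=m(J,\lambda)=\begin{cases}\sqrt{J\lambda}&\text{in case (D)},\\ J&\text{in case (B)}.\end{cases}\tag{3.1}$$
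Fixed hidden layers supply about $m$ useful features. Adapted ones have about $mJ$ useful biases, each carrying about $\lambda$ bits. The rates are $m^{-2}$ and $(mJ\lambda)^{-2}$, up to logarithms. Square-root growth of the effective receptive field was observed in [12] for uniform and random weights. Lemma 8 is a worst-case statement, valid for all filters and biases.

Several tools come from earlier work. Filter factorization is from [19], approximate multiplication from [18], and bit extraction from [2]. Siegel [15] encoded sparse integer vectors in ReLU networks. Lemma 5 is a locally decodable form of known entropy upper bounds [3, 8]. The exponential weights in Lemma 8 follow the method of Combes and Thomas [6]. Convolution powers with several drifts are analysed in [7], and the maximum modulus points of a cubic are known to be able to jump as the radius varies [10].

Our rates are expressed in terms of depth. The networks for Theorem 2 use up to $\mathcal O(mJ)$ target-dependent biases, more than the nearly linear number of parameters in [14]. We do not track the dependence of the constants on $d$, and we leave the range $K<J^{C_0}$ open.

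## 4 Basic blocks of CNNs with controlled norms

In Sections 4 and 5, $J$ is large, $\lambda$ is an integer with $\log J\le\lambda\le J$, and $m$ is given by (3.1). We build networks of depth $\mathcal O(J)$ and norm product $e^{\mathcal O(\lambda)}$ on the cube $[0,1]^d$.

### 4.1 Running programs in parallel by DCNNs

**Lemma 1** *Let $h(x)$ be the input or a layer of a DCNN. Let $b$ be a vector, and let $M,M_1,\dots,M_t$ be coordinate projections.*

*(i) For any filters $w^{(1)},\dots,w^{(t)}$, there are $t$ further layers with these filters that produce*
$$M_t\,\sigma\big(w^{(t)}*M_{t-1}(\cdots M_1(w^{(1)}*h(x)))+b\big).$$

*(ii) If $U(z)=a\prod_{i=1}^n(z-z_i)$ is a real polynomial, then $M\sigma(U*h(x)+b)$ is produced by at most $n+1$ layers. The product of their $\ell^1$ norms is at most $|a|\prod_i(1+|z_i|)\le2^n\|U\|_1$.*

*Proof* The argument of each neuron is bounded on the cube. Its bias can therefore make the neuron vanish identically, or keep its argument positive. In the second case the neuron acts linearly up to a constant, which the next bias subtracts. This proves (i).

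For (ii), group conjugate roots into real factors of degree at most 2, and use (i) and the submultiplicativity of $\|\cdot\|_1$. Jensen's formula gives $|a|\prod_i\max\{1,|z_i|\}\le\|U\|_1$, and the last inequality follows. □

Fix a bounded integer $R\ge d$, and put
$$\rho_a=d\,2^a\quad(1\le a\le2R),\qquad\Pi=2\rho_{2R},\qquad\eta=J^{-\Pi}.$$

**Definition 3** A **site** with offset $k$ consists of the entries $k+\rho_1,\dots,k+\rho_R$ of a layer, called its **registers**. We consider layers whose sites have offsets congruent modulo $\Pi$ and whose other entries vanish.

A **step** replaces the register vector $y\ge0$ of every site by $\sigma(Ay+b)$. The matrix $A$ is common to all sites, while $b$ may depend on the site. The step is **weak** if $A$ differs from the identity in just one off-diagonal entry, equal to $\pm\eta$. All other steps are **strong**.

A **program** is a sequence of steps in which $\mathcal O(J)$ steps are weak and the strong steps satisfy $\sum\log(2+\|A\|_{\max})=\mathcal O(\lambda)$.

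**Lemma 2** *A program can be executed at all sites by $\mathcal O(J)$ layers whose $\ell^1$ norms have product $e^{\mathcal O(\lambda)}$. The sites are shifted by a common amount.*

*Proof* Consider all $2R$ entries $k+\rho_a$ of a site, and a $2R\times2R$ matrix $A$ whose diagonal entries all equal $\alpha$. Put
$$U(z)=z^{\Pi/2}\Big(\alpha+\sum_{a\ne a'}A_{aa'}z^{\rho_a-\rho_{a'}}\Big).$$
The differences $\rho_a-\rho_{a'}$ with $a\ne a'$ are distinct, nonzero and less than $\Pi/2$ in modulus. Hence, after convolution with $U$, the entry $k+\Pi/2+\rho_a$ equals $(Ay)_a$, with no contribution from other sites. We apply Lemma 1(ii) and delete all other entries.

For a weak step, $U(z)=z^{\Pi/2}(1\pm\eta z^D)$ with $0<|D|<\Pi$. The product of the norms is at most $(1+\eta^{1/|D|})^{|D|}\le(1+1/J)^\Pi$. So all weak steps together cost a bounded factor.

A strong step is carried out by the two matrices $\begin{pmatrix}0&0\\A&0\end{pmatrix}$ and $\begin{pmatrix}0&I\\0&0\end{pmatrix}$, and costs a factor $\mathcal O(2+\|A\|_{\max})$. There are $\mathcal O(\lambda)$ strong steps, and every step takes $\mathcal O(1)$ layers. □

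### 4.2 Distributing the input by DCNNs

**Lemma 3** *There are $\mathcal O(J)$ layers, whose filter norms have a bounded product, that end in $\gtrsim m$ sites. The first $d$ registers of the site with offset $k$ hold $G_kx+(d,\dots,d)^T$. The entries of the matrix $G_k$ lie in $[-1,1]$, and those of $G_k^{-1}$ are bounded by $e^{\mathcal O(\lambda)}$.*

*Proof* Convolve $x$ with $\sum_{j\le d}z^{\rho_j-j}$ and keep the entries $\rho_1,\dots,\rho_d$. These are at least $2d$ apart, so this moves $x_j$ to position $\rho_j$ at bounded cost. A further convolution with a sequence $(a_k)$ gives
$$G_k=(a_{k+\rho_i-\rho_j})_{i,j=1}^d .$$
By Lemma 1 and Cramer's rule, it suffices to realize such a convolution with $\mathcal O(J)$ filters of norm 1, so that $|a_k|\le1$ for all $k$ and $|\det G_k|\ge e^{-\mathcal O(\lambda)}$ for $\gtrsim m$ multiples $k$ of $\Pi$.

In case (D), use the filter $(1+z)/2$ in $J$ layers, so that $a_k=2^{-J}\binom Jk$. For $|k-J/2|\le\sqrt{J\lambda}/4$, the standard entropy estimate for binomial coefficients gives $a_k\ge e^{-\lambda/4}/(J+1)$.

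By the Lindström–Gessel–Viennot lemma [9], $2^{Jd}\det G_k$ counts the families of disjoint paths from $(0,\rho_j)$ to $(J,k+\rho_j)$, $j\le d$, with steps $(1,0)$ and $(1,1)$. Translates of one path form such a family, so $\det G_k>0$. The ratios $a_{k+r}/a_k$ with $|r|\le\Pi$ are rational, with common denominator
$$\prod_{i=1}^\Pi(k+i)(J-k+i)\le(2J)^{2\Pi}.$$
Hence $\det G_k\ge a_k^d(2J)^{-2\Pi d}\ge e^{-\mathcal O(\lambda)}$.

Case (B) is proved in the Appendix. □

### 4.3 Products, tables and digits

We store a real number $t$ as the pair $(\sigma(t),\sigma(-t))$. A ReLU network of bounded width and depth $\mathcal O(\lambda)$ is then a program, provided its weights are bounded except in $\mathcal O(1)$ layers, where they are at most $e^{\mathcal O(\lambda)}$. Constants that depend on the site are loaded through the biases. A bounded number of programs can be composed, with unused registers left unchanged.

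The number of registers used below never depends on $\Pi$ or on the required accuracy. So $R$ can be fixed in advance.

**Lemma 4** *Let $e^{-\mathcal O(\lambda)}\le\delta<1/4$ and $1\le V\le e^{\mathcal O(\lambda)}$ be common to all sites. There are programs for the following tasks.*

*(i) Multiply two numbers in $[-V,V]$ with error at most $\delta$.*

*(ii) Let each site have its own integers $\theta_1<\dots<\theta_t$, with $t\le J$, and its own values $v_0,\dots,v_t\in[-V,V]$. Put $\theta_0=-\infty$ and $\theta_{t+1}=\infty$. Given $y\ge0$ with $\theta_i\le y\le\theta_{i+1}-\delta$, return $v_i$.*

*(iii) Let each site have its own functions $g_0,\dots,g_9$ with values in $[-V,V]$. Given $u\in[0,J^{10})$ with $u-\lfloor u\rfloor\le1-\delta$, return $g_0(\xi_0),\dots,g_9(\xi_9)$, where $\lfloor u\rfloor=\sum_\nu\xi_\nu J^\nu$ in base $J$.*

*Proof* (i) Let $S(t)=2\min\{t,1-t\}$ on $[0,1]$. Its $j$-th iterate is $S_j(t)=\operatorname{dist}(2^jt,2\mathbb Z)$. By [18], $t-\sum_{j=1}^L4^{-j}S_j(t)$ is within $4^{-L}$ of $t^2$. Take $L=\mathcal O(\lambda)$, rescale, and use $4ab=|a+b|^2-|a-b|^2$.

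(ii) Fix a threshold $\theta$ and a height $h\in[0,\delta]$, both depending on the site. With a register $r=0$ and an accumulator $a$, perform three weak steps:
$$r\leftarrow\sigma\big(r+\eta y-\eta(\theta-\delta)\big);\qquad(a,r)\leftarrow\big(a+\eta r,\ \sigma(r-\eta h)\big);\qquad(a,r)\leftarrow\big(\sigma(a-\eta r),\ 0\big).$$
In the last step $r$ is cleared by a large negative bias. The accumulator increases by $\eta^2\min\{\sigma(y-\theta+\delta),h\}$. This is $0$ for $y\le\theta-\delta$ and $\eta^2h$ for $y\ge\theta$.

Do this for every $\theta_i$ with $h=\delta\,\sigma(v_i-v_{i-1})/(2V)$, padding to $J$ rounds with $h=0$. Treat the negative parts of the jumps in the same way with a second accumulator. One strong step multiplies the difference of the accumulators by $2V/(\delta\eta^2)=e^{\mathcal O(\lambda)}$ and adds $v_0$.

(iii) For $\nu=9,\dots,0$, apply (ii) with the thresholds $J^\nu,2J^\nu,\dots,(J-1)J^\nu$ to $u-\sum_{\mu>\nu}\xi_\mu J^\mu$. Two such tables return $\xi_\nu J^\nu$ and $g_\nu(\xi_\nu)$. □

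## 5 Constructing deep CNNs for approximation

We first quantize a sparse grid expansion of $f$, then store its code in the biases and decode it at the sites.

### 5.1 Quantizing a sparse grid expansion

For $l\in\mathbb Z_+^d$, put $|l|=\sum_jl_j$, and let $\mathcal D_l$ be the set of dyadic boxes in the cube with side lengths $2^{-l_j}$. For a dyadic interval $I$, let $\phi_I$ and $\psi_I$ be the functions $S(t)$ and $\psi(t)=4t(1-t)$, transferred affinely from $[0,1]$ to $I$ and extended by zero. For boxes we take tensor products.

Let $f\in\mathcal B_p$ and $g=D^{(2,\dots,2)}f$. The hierarchical expansion [5] is
$$f=\sum_Iv_I\phi_I,\qquad v_I=(-1/4)^d\,|I|\int\phi_I\,g .$$
In one variable, $\phi_I=\psi_I-\frac14(\psi_{I'}+\psi_{I''})$, where $I',I''$ are the halves of $I$. Substitution in each variable gives
$$f=\sum_I\alpha_I\psi_I,\qquad\alpha_I=|I|\int\chi_I\,g.\tag{5.1}$$
Here $\chi_I$ is a tensor product of the functions $\chi_{[0,1]}=-\frac14\phi_{[0,1]}$ and $\chi_I=-\frac14(\phi_I-\frac12\phi_{\hat I})$, where $\hat I$ is the parent of $I$. The latter functions have mean zero. Since $|v_I|,|\alpha_I|\le|I|$, both series converge absolutely and uniformly.

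Put $A_k=\sum_{|l|=k}\sum_{I\in\mathcal D_l}|\alpha_I|$. We claim that
$$A_k\lesssim2^{-k}(k+1)^{d-1}\quad(p=1),\qquad A_k\lesssim2^{-k}(k+1)^{(d-1)/2}\quad(p>1).\tag{5.2}$$
The first bound follows from $\sum_{I\in\mathcal D_l}|\chi_I|\le2^d$.

For the second, let $H_u$, $u\in\mathbb Z_+^d$, be the tensor products of the dyadic martingale differences, where $H_0$ in one variable is the mean. Consider an interval $I$ of length $2^{-l}$. Then $H_u\chi_I=0$ for $u<l$. For $u\ge l$, the function $H_u\chi_I$ is supported in $\hat I$ (in $[0,1]$ if $l=0$). It is also $\mathcal O(2^{l-u})$, because $\chi_I$ has Lipschitz constant $\mathcal O(2^l)$. Taking tensor products and using $\int\chi_Ig=\sum_u\int H_u\chi_I\,H_ug$, we get
$$\sum_{I\in\mathcal D_l}\Big|\int\chi_Ig\Big|\lesssim\sum_{v\in\mathbb Z_+^d}2^{-|v|}\|H_{l+v}g\|_1 .$$
Sum over $|l|=k$ and apply the Cauchy–Schwarz inequality pointwise. The second bound now follows from the Littlewood–Paley inequality for the tensor Haar system, $\|(\sum_u|H_ug|^2)^{1/2}\|_q\lesssim\|g\|_q$, with $q=\min\{p,2\}>1$.

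Number the boxes of $\mathcal D_l$ so that the box containing $x$ has index
$$\iota_l(x)=\sum_j2^{l_1+\dots+l_{j-1}}\lfloor2^{l_j}x_j\rfloor .$$
For $q:\{0,\dots,2^{|l|}-1\}\to\mathbb Z_+$, define
$$P_l=\sum_{I\in\mathcal D_l}\psi_I,\qquad\Phi_{l,q}(x)=q(\iota_l(x))\,P_l(x),$$
with $\Phi_{l,q}=0$ on the boundaries of the boxes. If $i_1<i_2<\cdots$ is the support of $q$ and $i_0=-1$, the **code length** of $q$ is
$$\operatorname{len}(q)=\sum_\nu\big(4+\log_2(i_\nu-i_{\nu-1})+\log_2q(i_\nu)\big).$$

**Lemma 5** *Let $f\in\mathcal B_p$, $n\in\mathbb N$ and $N=2^nn^{d-1}$. Put $\tau=1$ if $p>1$ and $\tau=n^{(d-1)/2}$ if $p=1$. There are numbers $\Delta_k\in(0,1]$ and functions $q_l^\pm\le2N^3$, $|l|\le3n$, such that $\sum_{l,\pm}\operatorname{len}(q_l^\pm)\lesssim N$ and*
$$\Big\|f-\sum_{|l|\le3n}\Delta_{|l|}\big(\Phi_{l,q_l^+}-\Phi_{l,q_l^-}\big)\Big\|_p\lesssim\tau\,n^\gamma4^{-n}.$$

*Proof* The terms of (5.1) with $|l|>3n$ contribute $\mathcal O(4^{-n})$ uniformly. Put
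$$\Delta_k=\tau\,4^{-n}n^{-(d-1)/2}\,2^{-|k-n|/2}.$$
For $I\in\mathcal D_l$, round $\alpha_I/\Delta_{|l|}$ at random to a neighbouring integer $q_I$, independently and without bias. Let $q_l^\pm$ be the positive and negative parts of $(q_I)_{I\in\mathcal D_l}$. Then $|q_I|\le1+N^3$ and $\mathbb E|q_I|=|\alpha_I|/\Delta_{|l|}$.

At each point the rounding error is a sum of independent centred variables, one for each $l$, bounded by $\Delta_{|l|}$. Since $\sum_l\Delta_{|l|}^2\lesssim(\tau4^{-n})^2$, Hoeffding's inequality bounds its expected $L^p$ norm by $\mathcal O(\tau4^{-n})$ for $p<\infty$.

On each dyadic cube of side $2^{-3n}$ the error is a polynomial of degree at most 2 in each variable. Its supremum is therefore controlled by its values at $2^{\mathcal O(n)}$ points, and a union bound gives the expectation $\mathcal O(\sqrt n\,4^{-n})$ for $p=\infty$. For $d=1$ we use $\sum_k\Delta_k\lesssim4^{-n}$ instead.

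By (5.2), the expected sum of the $|q_I|$ over $|l|=k$ is $\mathcal O(N2^{n-k+|k-n|/2})$. The gaps $i_\nu-i_{\nu-1}$ of $q=q_l^\pm$ add up to at most $2^k$, and $\log_2t\le a+2^{-a}t$ for $a\ge0$. Hence, for $u\ge0$,
$$\operatorname{len}(q)\le\begin{cases}(5+3u)2^k+8^{-u}\|q\|_1,&k=n-u,\\(5+2u)\|q\|_1+4^{-u}2^k,&k=n+u.\end{cases}$$
In both cases the expected total over $|l|=k$ is $\mathcal O(N(1+u)2^{-u/2})$, which is summable in $u$. By Markov's inequality, some outcome has both error and total length at most three times their expectations. □

### 5.2 Decoding by deep CNNs

**Lemma 6** *There is a program, starting from the registers of Lemma 3, with the following property. Let $2^{|l|}\le J^9$ and $q\le J^9$. Then $q$ is a sum of at most $1+\operatorname{len}(q)/(J\lambda)$ functions $q'$, and for each $q'$ the biases of any one site can be chosen so that it outputs $\Phi_{l,q'}$ with uniform error at most $J^{-8}$.*

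*Proof* We use four symbols: the binary digits $0,1$ and two separators $2,3$. The record of a support point $i_\nu$ consists of $i_\nu-i_{\nu-1}$ in binary, the symbol $2$, the value $q(i_\nu)$ in binary, and the symbol $3$. A record has at most $4+18\log_2J\le30\lambda$ symbols, and all records together have at most $\operatorname{len}(q)$ symbols.

Pack the records greedily and in order into words of $31\lambda$ symbols, padding with zeros. Every word but the last holds more than $\lambda$ record symbols. Each group of at most $J$ consecutive words defines one function $q'$, which gives the stated count. A word $a_1a_2\dots$ is stored as the number $\omega=\sum_t2a_t8^{-t}\in[0,1)$.

Put $\delta=J^{-18}$ and $\epsilon=J^{-9}$. The program has four stages.

*Stage 1.* The site loads the entries of $\operatorname{diag}(2^{l_j})G_k^{-1}$. By Lemma 4(i) it computes $u_j=2^{l_j}x_j$ within $\delta$, and it clips the result to $[0,J^9]$. With $L=\lceil9\log_2J\rceil$ we have
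$$P_l(x)=\prod_j\psi\big(S_L(2^{-L}u_j)\big),$$
and each factor is 4-Lipschitz in $u_j$. So the site computes $P_l(x)$ within $\mathcal O(\delta)$ for every $x$.

*Stage 2.* Call $x$ regular if $\operatorname{dist}(u_j,\mathbb Z)>2\delta$ for all $j$. For regular $x$, Lemma 4(iii) gives $\iota=\iota_l(x)$ exactly, since $\iota$ is a sum of functions of single digits.

Next apply Lemma 4(ii) to $\iota$, taking as thresholds the first support points of the words of the site. It returns the last word $\omega$ whose first support point $i_\nu$ is at most $\iota$, together with $i_{\nu-1}$. If there is no such word, both values are $0$.

*Stage 3.* Start from $z=\epsilon(\iota-i_{\nu-1})$ and $r=o=0$, and repeat the following $31\lambda$ times. The first symbol $a$ of $\omega$ satisfies
$$\mathbf 1_{a\ge i}=\sigma(8\omega-2i+1)-\sigma(8\omega-2i),\qquad i=1,2,3.$$
Compute these indicators and update simultaneously
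$$\begin{aligned}\omega&\leftarrow8\omega-2a,&r&\leftarrow\sigma(2r+\epsilon\mathbf 1_{a=1}-2\cdot\mathbf 1_{a\ge2}),\\z&\leftarrow z-\sigma(r-1+\mathbf 1_{a=2}),\qquad&o&\leftarrow o+\sigma(\epsilon r-|z|-1+\mathbf 1_{a=3}).\end{aligned}$$
Here $r\in[0,1]$ is $\epsilon$ times the number being read, and it is reset at each separator. After the symbol $2$ in the record of $i_\mu$, we have $z=\epsilon(\iota-i_\mu)$. At the following symbol $3$, the register $o$ increases by $\epsilon^2q(i_\mu)$ if $\iota=i_\mu$. Otherwise $|z|\ge\epsilon\ge\epsilon r$, and $o$ is unchanged.

So the loop ends with $o=\epsilon^2q'(\iota)$. It has bounded width, bounded weights and depth $\mathcal O(\lambda)$.

*Stage 4.* Clip $\epsilon^{-2}o$ to $[0,J^9]$, multiply it within $\delta$ by the approximation of $P_l(x)$, and apply $\sigma$. For regular $x$ the error is $\mathcal O(J^9\delta)$. For other $x$ we have $P_l(x)\le8\delta$, so both the output and $\Phi_{l,q'}(x)$ are $\mathcal O(J^9\delta)$.

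All dependence on $l$, $q'$ and $G_k$ is in the biases, as required. □

### 5.3 Complexity analysis

By Lemmas 2 and 3, each network below has depth at most $C_1J$ and norm product at most $e^{C_1\lambda}$, for a constant $C_1$. Its output vector has bounded entries and reads at most $m\le J$ sites.

*Adapted hidden layers.* Let $n$ be the largest integer with $N=2^nn^{d-1}\le c_1mJ\lambda$, where $c_1\le1/2$ is a small constant. Since $mJ\lambda\le J^3$, the functions of Lemma 5 satisfy the assumptions of Lemma 6. They need at most $2(3n+1)^d+\mathcal O(c_1m)$ sites. Lemma 3 supplies these if $c_1$ is small and $J$ is large.

With the output coefficients $\pm\Delta_{|l|}$, the error is
$$\mathcal O(\tau n^\gamma4^{-n}+J^{-7})\lesssim\tau\,(mJ\lambda)^{-2}(\log J)^{2(d-1)+\gamma}.\tag{5.3}$$

*Fixed hidden layers.* Now let $n$ be the largest integer with $2^nn^{d-1}\le c_1m$.

For $p\in\{1,\infty\}$, (5.1) gives $\|\sum_{I\in\mathcal D_l}\alpha_I\psi_I\|_p\lesssim4^{-|l|}$. By Lemma 6, each $\psi_I$ with $|l|\le n$ is computed within $J^{-8}$ by one site. The output coefficients $\alpha_I$ give the error
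$$\mathcal O(4^{-n}n^{d-1}+J^{-7})\lesssim m^{-2}(\log J)^{3(d-1)}.\tag{5.4}$$

For $1<p<\infty$, extend $f$ to be odd and 2-periodic in each variable. Because $f$ vanishes on the boundary, the mixed derivative of the extension is the odd extension of $g$. The Fourier sum over the step hyperbolic cross of order $n$ therefore has $L^p$ error $\mathcal O(4^{-n})$ [8, Chapter 4]. It is a combination, with bounded coefficients, of $\mathcal O(2^nn^{d-1})$ fixed functions $\prod_j\sin(\pi k_jx_j)$ with $1\le k_j<2^n\le J$.

Assign one site to each of these functions, and take $\delta=J^{-9p}$. The site computes $u_j=J^9k_jx_j$ within $\delta$, as in Stage 1. Outside a set of measure at most $4d\delta$, every $u_j$ is more than $2\delta$ away from $\mathbb Z$. There, in terms of the digits $\xi_\nu$ of $\lfloor u_j\rfloor$,
$$e^{i\pi k_jx_j}=\prod_{\nu=0}^9\exp(i\pi\xi_\nu J^{\nu-9})+\mathcal O(J^{-9}).$$
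Lemma 4(iii) gives the real and imaginary parts of the factors. A bounded number of multiplications, followed by clipping to $[-1,1]$, gives the product of sines with $L^p$ error $\mathcal O(J^{-9})$. The hidden layers do not depend on $f$, and the total error is
$$\mathcal O(4^{-n}+J^{-8})\lesssim m^{-2}(\log J)^{2(d-1)}.\tag{5.5}$$

*Proof of the upper bounds in Theorems 1 and 2* Put $C_0=2C_1$, $J'=\lfloor J/C_1\rfloor$ and $\lambda=\lfloor(\log K)/C_1\rfloor$. For large $J$ we have $\log J'\le\lambda\le J'$. Apply (5.3)–(5.5) with $J'$ in place of $J$. □

## 6 Estimating the approximation error from below

### 6.1 Localization in the diffusive case

**Lemma 7** *In case (D), every filter $w$ with $\|w\|=1$ has a number $v$ such that*
$$\max_{|z|=e^\theta}|w(z)|\le\exp(v\theta+s^2\theta^2/8),\qquad\theta\in\mathbb R.$$

*Proof* For the $\ell^1$ norm, the left side is at most $\sum_k|w_k|e^{k\theta}$, and the claim is Hoeffding's lemma for the distribution $(|w_k|)$ on $[0,s]$. This also covers the spectral norm when $s=2$ and $w_0w_2\ge0$, because the two norms then agree.

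Let $s=2$ and $D=-4w_0w_2>0$. Put
$$A=w_2e^\theta+w_0e^{-\theta},\qquad B=w_2e^\theta-w_0e^{-\theta}.$$
Then $A'=B$, $B'=A$ and $B^2-A^2=D$. Writing $z=e^{\theta+i\omega}$ and $t=\cos\omega$, we see that $Y(\theta)=e^{-\theta}\max_{|z|=e^\theta}|w(z)|$ satisfies
$$Y^2=\max_{|t|\le1}\big(w_1^2+B^2+2w_1At-Dt^2\big).$$
The maximizer is unique and continuous in $\theta$, so $Y$ is continuously differentiable. Explicitly,
$$Y=|B|\sqrt{1+w_1^2/D}\quad\text{if }|w_1A|\le D,\qquad Y=|w_1|+|A|\quad\text{otherwise}.$$
Since $B$ never vanishes, $A$ is strictly monotone, and the two formulas divide $\mathbb R$ into at most three intervals. On each of them $Y''\le Y$, and hence $(\log Y)''\le1$. As $Y(0)=1$, we obtain $\log Y(\theta)\le Y'(0)\theta+\theta^2/2$. Take $v=1+Y'(0)$. □

By the homogeneity of $\sigma$, we can rescale the filters and biases so that $\|w^{(j)}\|=1$ for all $j$ and $\|c\|_2\le K$. Appending identity layers makes the depth exactly $J$. We use this normalization from now on. A network with a zero filter has constant output, and the arguments below cover it with $c=0$ and an added constant.

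**Lemma 8** *In case (D) there are numbers $V_1,\dots,V_J$, depending only on the filters, with the following property. Suppose that $x$ and $x'$ differ only in coordinates with indices in $[i_1,i_2]$, and let $r\ge0$. On each of the sets $\{k\ge V_j+i_2+r\}$ and $\{k\le V_j+i_1-r\}$, the $\ell^2$ norm of $h^{(j)}(x)-h^{(j)}(x')$ is at most*
$$\|x-x'\|_2\,\exp\Big(-\frac{2r^2}{s^2J}\Big).$$

*Proof* Put $\|u\|_\theta=\|(e^{k\theta}u_k)_k\|_2$. By Parseval's identity, convolution with $w$ multiplies this norm by at most $\max_{|z|=e^\theta}|w(z)|$. The biases and $\sigma$ do not increase any coordinate of a difference. Let $V_j$ be the sum of the numbers $v$ from Lemma 7 for the first $j$ filters. Then
$$\|h^{(j)}(x)-h^{(j)}(x')\|_\theta\le\exp(V_j\theta+Js^2\theta^2/8)\,\|x-x'\|_\theta .$$
For $\theta\ge0$, the norm on the first set is therefore at most $\|x-x'\|_2\exp(-r\theta+Js^2\theta^2/8)$. Take $\theta=4r/(s^2J)$. The second set is treated with $-\theta$. □

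*Proof of Proposition 1* Choose $x^*$ with $|f(x^*)|=1$. Consider the mixed difference over the four points obtained by keeping each of $x_1^*,x_d^*$ or replacing it by $0$. Since $f$ vanishes at three of these points, the mixed difference of $F$ has modulus at least $1/2$.

Split the mixed difference of $h^{(J)}$ at the position $V_J+(d+1)/2$. On the right, write it as a difference of two differences in $x_1$. On the left, do the same with $x_d$. Lemma 8 with $r=(d-1)/2$ gives $1/2\le4K\exp\big(-(d-1)^2/(2s^2J)\big)$. □

### 6.2 Widths and entropy

For a set of functions in $L^p$, let $d_k$ denote the Kolmogorov width, the least worst-case distance from a $k$-dimensional subspace. Let $\varepsilon_k$ denote the entropy number, the least radius for which $2^k$ balls cover the set.

Let $\mathcal W_p$ be the class of 1-periodic functions with $\|D^af\|_p\le1$ for all $\|a\|_\infty\le2$. For $k\ge2$ it is known that
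$$d_k(\mathcal W_p)\gtrsim k^{-2}(\log k)^{2(d-1)}\qquad(1<p<\infty),\tag{6.1}$$
$$\varepsilon_k(\mathcal W_p)\gtrsim k^{-2}(\log k)^{2(d-1)+\gamma}\qquad(1\le p\le\infty).\tag{6.2}$$
See [8] for (6.1), and [13, Sections 1–3] for (6.2). The case $p=\infty$, $d\ge3$ of (6.2) is [13, Theorem 3.1], which rests on [4].

The same bounds hold for $\mathcal B_p$. Indeed, take a smooth periodic partition of unity in one variable with two members, one vanishing near $0$ and the other near $1/2$. Its tensor products split each $f\in\mathcal W_p$ into $2^d$ fixed translates of periodized functions from a bounded multiple of $\mathcal B_p$. Hence $d_{2^dk}(\mathcal W_p)\lesssim d_k(\mathcal B_p)$ and $\varepsilon_{2^dk}(\mathcal W_p)\lesssim\varepsilon_k(\mathcal B_p)$.

We also have $d_k(\mathcal B_p)\gtrsim k^{-2}$ for every $p$. To see this, take a nonzero smooth $\varphi$ supported in $(0,1)$, and the span of the functions $\varphi((k+1)x_1-i)\prod_{j\ge2}\varphi(x_j)$ for $0\le i\le k$. Their supports are disjoint, so $\mathcal B_p$ contains an $L^p$ ball of radius $\gtrsim k^{-2}$ in this $(k+1)$-dimensional space. The $k$-width of such a ball equals its radius.

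*Proof of the lower bounds in Theorems 1 and 2* Let $J\le K\le e^J$, $\lambda=\log K$ and $m=m(J,\lambda)$. Put $u_j(x)=h^{(j)}(x)-h^{(j)}(0)$. Then
$$u_0=x,\qquad u_j=\varrho_{\beta_j}(w^{(j)}*u_{j-1}),\qquad F=F(0)+c\cdot u_J,$$
where $\beta_j=w^{(j)}*h^{(j-1)}(0)-b^{(j)}$ and $\varrho_\beta(t)=\sigma(t+\beta)-\sigma(\beta)$ componentwise.

The function $\varrho_\beta(t)$ vanishes at $t=0$ and is 1-Lipschitz in each of $t$ and $\beta$. In particular $\|w^{(j)}*u_{j-1}\|_2\le\sqrt d$ on the cube. So we may clip the entries of $\beta_j$ to $[-\sqrt d,\sqrt d]$ without changing any $u_j$.

In case (B), let $Z_j=\{1,\dots,d+js\}$. In case (D), let $Z_j$ be the part of this set that lies in $(V_j+1-r,\,V_j+d+r)$, where $r=C\sqrt{J\lambda}$ with a large constant $C$. In both cases $|Z_j|\lesssim m$. Define the truncated network by
$$\tilde u_0=x,\qquad\tilde u_j=\mathbf 1_{Z_j}\,\varrho_{\beta_j}(w^{(j)}*\tilde u_{j-1}),\qquad\tilde F=F(0)+c\cdot\tilde u_J .$$
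Then $\|u_j-\tilde u_j\|_2\le\|u_{j-1}-\tilde u_{j-1}\|_2+\|\mathbf 1_{Z_j^c}u_j\|_2$. The last term vanishes in case (B). In case (D) it is at most $2\sqrt d\,\exp(-2C^2\lambda/s^2)$ by Lemma 8. For large $C$ we conclude that
$$\|F-\tilde F\|_\infty\le J^{-7}.\tag{6.3}$$

If $\mathbf w$ and $\mathbf b$ are fixed, all the functions $\tilde F$ lie in one space of dimension $k\lesssim m$. So $E_p^{\rm fix}(J,K)+J^{-7}\ge d_k(\mathcal B_p)$. Since $m\le J$, the term $J^{-7}$ is negligible, and the width estimates give Theorem 1.

For Theorem 2 we need only consider $F$ within distance 1 of $\mathcal B_p$, and then $|F(0)|\le2+K\sqrt d$. There are $e^{\mathcal O(J\log J)}$ choices of the intervals $Z_j$. Once they are chosen, $\tilde F$ is determined by $\mathcal O(mJ)$ parameters of size $\mathcal O(K)$: the filters, the entries of $\beta_j$ in $Z_j$, the entries of $c$ in $Z_J$, and $F(0)$.

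Suppose the parameters of two such normalized networks differ by at most $\zeta$. Each layer then increases the $\ell^2$ distance between their states by $\mathcal O(\sqrt J\zeta)$, so their outputs differ by $\mathcal O(KJ^2\zeta)$. Partition the parameter set into cubes of side $\zeta=K^{-1}J^{-9}$, and choose one network from each nonempty cube.

This gives $e^{\mathcal O(mJ\lambda)}$ functions. By (6.3), they approximate every $f\in\mathcal B_p$ within $E_p(J,K)+\mathcal O(J^{-7})$. Hence
$$E_p(J,K)+\mathcal O(J^{-7})\ge\varepsilon_k(\mathcal B_p)\qquad\text{for some }k\asymp mJ\lambda .$$
Since $J\le mJ\lambda\le J^3$, the term $J^{-7}$ is again negligible, and (6.2) gives Theorem 2. □

## Appendix: Proof of Lemma 3 in case (B)

Let $W$ be the filter of Example 1, and let $n$ be the power of 2 in $(J/2,J]$. The inputs occupy the even positions $\rho_j$. On sequences supported at even positions, applying $W$ in $t$ layers and then deleting the odd positions is convolution with $(W(z)^t+W(-z)^t)/2$.

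Do this for $t=1,2,4,\dots,n/2$. The product telescopes, and $W(z)-W(-z)=z(1-z^2)/3$. We obtain convolution with
$$U(z)=\frac3n\,\frac{P(z)}{1-z^2},\qquad P(z)=\frac{W(z)^n-W(-z)^n}z .$$
Let $a(z)=U(z)^d$. By Lemma 1(i), convolution with $a$ is realized by $d(n-1)$ filters of spectral norm 1. Also $|U|\le1$ on the unit circle, so $|a_k|\le1$.

*The coefficients of $W^n$.* Let $\kappa\notin\{2/3,4/3\}$. Choose a smooth real $2\pi$-periodic function $\varphi$ with
$$\varphi(0)(2/3-\kappa)<0,\qquad\varphi(\pi)(4/3-\kappa)<0,$$
and consider the closed curve $z=\exp(i\omega+\theta\varphi(\omega))$.

At $\theta=0$, the quantity $|W(z)||z|^{-\kappa}$ is at most 1, with equality only for $\omega=0,\pi$. By Example 1, its derivative in $\theta$ is negative at these two points. So for small $\theta>0$ it is less than 1 on the whole curve. The same curve works for all nearby $\kappa$. By Cauchy's formula and compactness, the coefficient $[z^k]W^n$ is exponentially small in $n$, uniformly when $k/n$ stays at a fixed distance from $2/3$ and $4/3$.

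For $\kappa=1$, the curve encloses $z=1$ but not $z=-1$. Integrate $W(z)^nz^{-n-1}/(1\mp z)$ along it. The residue theorem gives, up to exponentially small errors,
$$\sum_{k\le n}[z^k]W^n=1,\qquad\sum_{k\le n}(-1)^k[z^k]W^n=0.$$

*The coefficients of $a$.* The polynomial $P$ is even, has degree less than $3n$, and has coefficients bounded by 2. Let $P_1$ and $P_2$ be its parts with exponents within $n/(10d)$ of $2n/3$ and of $4n/3$, respectively. We have shown that $P-P_1-P_2$ has exponentially small coefficients, and that $P_1(1)\to1$ as $n\to\infty$.

The degree of $P_1^d$ is at most $(2d/3+1/10)n$. All exponents in $(P_1+P_2)^d-P_1^d$ exceed $(2d/3+1/2)n$. Hence, for even $k$ with
$$\frac1{10}<\frac kn-\frac{2d}3<\frac12,\tag{A.1}$$
the coefficient $a_k$ differs by an exponentially small amount from
$$Q(k)=\Big(\frac3n\Big)^d\sum_i\big([z^i]P_1^d\big)\binom{(k-i)/2+d-1}{d-1}.$$
This is a polynomial in $k$ of degree $d-1$, with constant derivative
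$$Q^{(d-1)}=(3/n)^d\,2^{1-d}P_1(1)^d\gtrsim n^{-d}.$$

*The determinant.* Taylor's formula gives
$$Q(k+\rho_i-\rho_j)=\sum_{\mu,\nu=0}^{d-1}\frac{\rho_i^\mu}{\mu!}\,Q^{(\mu+\nu)}(k)\,\frac{(-\rho_j)^\nu}{\nu!}.$$
This is a product of three matrices. The outer ones are fixed and invertible, being rescaled Vandermonde matrices. The middle one vanishes below its antidiagonal, and every antidiagonal entry equals $Q^{(d-1)}$. So the determinant has modulus $\gtrsim n^{-d^2}$.

Exponentially small changes in the bounded entries preserve this estimate. Thus $|\det G_k|\gtrsim n^{-d^2}\ge e^{-\mathcal O(\lambda)}$ for every multiple $k$ of $\Pi$ such that $k\pm\Pi$ satisfy (A.1). There are $\gtrsim J=m$ such $k$. □
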